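# First-order asymptotics for the spectral norm error of the multiple testing estimator of large correlation matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper finds the leading term, constant included, of the spectral norm error of the multiple testing (MT) estimator of a correlation matrix. The observations are IID over time and satisfy tail and non-degeneracy conditions, but need not be Gaussian. The leading term is given by a variational formula involving moments up to order four, and requires neither exact sparsity nor a minimum size for the non-zero correlations. Let $d$ be the largest expected number of rejections in a row, computed under a normal approximation, and let $T$ be the sample size. The formula holds when $d$ and $T/d$ are large relative to logarithmic factors and a measure of fourth-order dependence, with a further allowance in $T/d$ for heavy tails. Under arbitrary cross-sectional dependence, the deviation of the error from an explicit bias matrix is bounded by a term that grows with $\sqrt d$, plus explicit remainders. For very sparse matrices with well separated correlations and a conservative critical value, the distribution of the error is approximated by that of the norm of a Gaussian matrix.

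**JEL Classifications:** C13, C55

**Keywords:** Correlation matrices, Multiple testing, Hard thresholding, Spectral norm, Non-linear dependence

## 1 Introduction

Regularised correlation matrices are inputs to portfolio choice, principal components analysis and tests of cross-sectional dependence. The natural loss in these applications is the spectral norm, which controls the eigenvalues and the inverse of the estimate. When the number of variables, $N$, is large relative to the sample size, $T$, a standard remedy is to discard the small sample correlations.

Thresholding was analysed by Bickel and Levina (2008) and El Karoui (2008), and made adaptive by Cai and Liu (2011). Bailey, Pesaran and Smith (2015, BPS) take as threshold the critical value, $c_p(N)$, of a multiple testing (MT) procedure. Their Theorem 1 asserts an expected error of order $m_N/\sqrt T$, where $m_N$ is the largest number of non-zero elements in a row. It assumes bounded $m_N$, non-zero correlations bounded away from zero, an Edgeworth expansion, and $N=o(\sqrt T)$. This rate lacks a logarithmic factor (see Section 3), and the published version, Bailey et al. (2019), has $O_p(m_Nc_p(N)/\sqrt T)$. Cai and Zhou (2012) show that $m_N\sqrt{\ln N/T}$ is the minimax rate for sparse covariance matrices. These results describe a worst case. They do not give the error at a particular correlation matrix and critical value.

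Two other strands of the literature exploit cancellation among the element-wise errors. Levina and Vershynin (2012) and Chen et al. (2012) obtain bounds that grow with $\sqrt{m_N}$ when the retained elements are chosen in advance. The error is then a sum of independent matrices, to which the sharp theory of Brailovskaya and van Handel (2024) applies. Chen et al. (2012, Remark 1.1) pose data-dependent selection as a challenge. The second strand concerns kernel random matrices. Deshpande and Montanari (2016) bound the error of soft thresholding in a Gaussian spiked model, and Fan and Montanari (2019) find the limiting norm for smooth kernels of independent variables when $N$ and $T$ are proportional. See also Banna et al. (2026) on spectral universality for matrices with non-linear correlated entries.

This paper treats the MT estimator itself, with its discontinuous and data-dependent selection, for non-Gaussian observations that are IID over time. Under Assumptions 1-3 below we prove three results.

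1. The ratio of the error to an explicit deterministic quantity tends to one (Theorem 1). The expected number of rejections per row must lie in the range (6), which also limits fourth-order dependence. Correlations may lie at the threshold and false rejections may be numerous.
2. With no restriction on cross-sectional dependence, the error is close to an explicit bias matrix (Theorem 2). For exponential tails, bounded eigenvalues and at most $T$ expected rejections per row, this determines its order up to logarithms.
3. In the sparse and separated setting of BPS, with a conservative critical value, we approximate the whole distribution of the error (Theorem 3).

We are not aware of an earlier result that gives the leading constant for a thresholded correlation matrix with a general population matrix.

The proofs follow the thresholded matrix as observations are added, smoothing each element by the variance that is still to come. This is a pathwise use of the smoothing in Lindeberg's method (see Bolthausen (1982)). We also use a smooth maximum as in Chernozhukov et al. (2013), a trace inequality of the type used by Brailovskaya and van Handel (2024), and the double Gaussian integration by parts behind the second order Poincaré inequalities of Chatterjee (2009). The variational formula is due to Lehner (1999), and its validity for Gaussian matrices to Bandeira et al. (2023, 2024). Our contribution is the reduction of the MT estimator to such a matrix.

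Section 2 gives the assumptions and the results, Section 3 works out examples, and Section 4 concludes. The theorems are proved in the Appendix and the lemmas in Supplementary Appendix A.

**Notation:** $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ and $\|\cdot\|_{\max}$ are the spectral, Frobenius, maximum absolute row sum and maximum element norms. The element-wise product is $\circ$, and $\preceq$ is the positive semi-definite order. $I(\cdot)$ is an indicator and $I_N$ the identity matrix. $G$ is standard normal with distribution function $\Phi$ and density $\phi$, and $\phi_v$ is the $N(0,v)$ density. We take $N\ge2$ and write $L=\ln(NT)$. Unless stated otherwise, $C$ is a positive constant that may change from line to line and depends only on $\mu_4$, $\kappa_0$ and $\bar c$ below.

## 2 The MT estimator and its Gaussian benchmark

Let $x_t=(x_{1t},\dots,x_{Nt})'$, $t=1,\dots,T$, have correlation matrix $R=(\rho_{ij})$, and let $y_{it}$ be $x_{it}$ standardised by its population mean and variance. Let $\hat R=(\hat\rho_{ij})$ be the usual sample correlation matrix. For a significance level $p$ and a scaling function $f(N)$, put
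$$c=c_p(N)=\Phi^{-1}\Big(1-\frac{p}{2f(N)}\Big),\qquad \eta(x)=xI(|x|>c).$$
With $\eta$ applied element by element, the MT estimator is
$$\tilde R=I_N+T^{-1/2}\eta\big(\sqrt T(\hat R-I_N)\big).\tag{1}$$
The influence function of $\hat\rho_{ij}$ is
$$\xi_{ij,t}=y_{it}y_{jt}-\tfrac12\rho_{ij}(y_{it}^2+y_{jt}^2).$$
The matrix $\xi_t=(\xi_{ij,t})$ has zero mean and zero diagonal. Write $\kappa_{ij}=E\xi_{ij,t}^2$.

**Assumption 1** *The vectors $x_t$ are IID, $Ey_{it}^4\le\mu_4$ for all $i$, and $\kappa_{ij}\ge\kappa_0>0$ for all $i\ne j$.*

**Assumption 2** *Let $M_t=\max_i|y_{it}|$. There is a number $K$, which may depend on $N$ and $T$, such that $L^{1/2}\le K^2\le T^{1/2}L^{-3}$ and*
$$\epsilon_K=TK^{-4}E[M_t^4I(M_t>K)]\le1 .$$

**Assumption 3** *The critical value satisfies $1\le c\le\bar c\sqrt L$.*

**Remark 1** Since $\epsilon_K\le TK^{-q}EM_t^q$ for all $q\ge4$, Assumption 2 holds for large $T$, with $\epsilon_K\to0$, in each of the following cases.

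- The marginals have uniformly exponential tails, and $\ln N\le T^\gamma$ for a small $\gamma>0$. Take $K$ to be a power of $L$.
- The marginals have bounded moments of order $q>4(1+\gamma)$, and $N\le T^\gamma$. Take $K=(NT)^{1/q}L$.
- The observations are multivariate $t$ with $\nu>4$ degrees of freedom, and $\ln N\le T^\gamma$ for a small $\gamma>0$. Take $K=T^{1/q}L^{1/2}$ with $4<q<\nu$.

Assumption 2 is stronger than the fourth moment condition of BPS. On the other hand no Edgeworth expansion is assumed, so discrete observations are covered.

Let $Z$ be a centred Gaussian symmetric matrix whose elements have the same covariances as those of $\xi_t$. Put $X_0=\sqrt T(R-I_N)$ and define the benchmark
$$R^*=I_N+T^{-1/2}\eta(X_0+Z).$$
Its bias, rejection probabilities and largest expected number of rejections in a row are
$$B=ER^*-R,\qquad \pi_{ij}=\Pr(|\sqrt T\rho_{ij}+Z_{ij}|>c),\qquad d=\max_i\sum_{j\ne i}\pi_{ij}.\tag{2}$$
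For a symmetric matrix $V$, let $\mathcal S(V)=E[(R^*-ER^*)V(R^*-ER^*)]$, and define
$$\mathcal E=\max_{\pm}\ \inf_{V\succ0}\ \lambda_{\max}\big(\pm B+V^{-1}+\mathcal S(V)\big).\tag{3}$$
Both $B$ and $\mathcal S$ are given by univariate and bivariate normal integrals. Hence $\mathcal E$ depends on the distribution of the data only through moments up to order four.

We use two measures of dependence. Let $\Lambda$ and $\Gamma$ be the smallest numbers, not less than one, such that for all $i$ and all coefficients
$$E\Big[\Big(\sum_ja_j\xi_{ij,t}\Big)^2I(M_t\le K)\Big]\le\Lambda\sum_ja_j^2,\qquad E\Big(\sum_{i,j}a_{ij}\xi_{ij,t}\Big)^2\le\Gamma\sum_{i,j}a_{ij}^2.\tag{4}$$

### 2.1 Theoretical properties of the estimation error

We start with elementary bounds on these quantities.

**Proposition 1** *Suppose that Assumptions 1 and 2 hold.*

*(i) $\Lambda\le\Gamma$, and $\Lambda\le CK^2\|R\|$ whatever the joint distribution.*

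*(ii) Suppose $y_t=s_tP\varepsilon_t$, where $PP'=R$, the elements of $\varepsilon_t$ are independent and standardised, $s_t$ is an independent scalar with $Es_t^2=1$, and all these variables have fourth moments at most $\mu_4$. Then $\Gamma\le C\|R\|^3$.*

*(iii) With $\sigma^2=\|\mathcal S(I_N)\|$,*
$$\max(\|B\|,\sigma/2)\le\mathcal E\le\|B\|+2\sigma .\tag{5}$$
*If $B=0$ and $\mathcal S(I_N)=\sigma^2I_N$, then $\mathcal E=2\sigma$.*

**Proof of Proposition 1.** Note that $\sum_j\rho_{ij}^2=(R^2)_{ii}\le\|R\|$.

(i) The first claim is immediate. For a unit vector $a$,
$$\sum_ja_j\xi_{ij,t}=y_{it}\,a'y_t-\tfrac12\sum_ja_j\rho_{ij}(y_{it}^2+y_{jt}^2).$$
On $\{M_t\le K\}$ the two terms have second moments at most $K^2\|R\|$ and $\mu_4\|R\|$.

(ii) We may take $A=(a_{ij})$ symmetric. Then $\sum a_{ij}\xi_{ij,t}=y_t'\tilde Ay_t$ with $\tilde A=A-\mathrm{diag}(\sum_ja_{ij}\rho_{ij})$. Here $\mathrm{tr}(\tilde AR)=0$ and $\|\tilde A\|_F\le2\|R\|^{1/2}\|A\|_F$. Hence
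$$E(y_t'\tilde Ay_t)^2=Es_t^4\,\mathrm{Var}(\varepsilon_t'P'\tilde AP\varepsilon_t)\le C\|R\|^2\|\tilde A\|_F^2.$$

(iii) The choice $V=I_N/\sigma$ gives the upper bound. Since $V^{-1}+\mathcal S(V)\succeq0$, we have $\mathcal E\ge\|B\|$. For any $\lambda>\mathcal E$ there is therefore a $V$ with $V^{-1}+\mathcal S(V)\preceq2\lambda I_N$. Then $V\succeq I_N/(2\lambda)$, so $\mathcal S(I_N)\preceq4\lambda^2I_N$. In the special case, $\mathrm{tr}[V^{-1}+\mathcal S(V)]=\mathrm{tr}(V^{-1}+\sigma^2V)\ge2\sigma N$. ■

Our main result is the following.

**Theorem 1** *(Leading term of the spectral norm error) There is an absolute constant $a$ with the following property. Suppose that Assumptions 1-3 hold and*
$$(\Gamma L)^a\le d\le\frac{T}{K^4(\Gamma L)^a}.\tag{6}$$
*Then $\mathcal E\ge C^{-1}\sqrt{d/T}$ and, with probability at least $1-\epsilon_K-C/L$,*
$$\Big|\,\|\tilde R-R\|-\mathcal E\,\Big|\le\frac CL\sqrt{\frac dT}.\tag{7}$$
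*In particular, $\|\tilde R-R\|/\mathcal E\to_p1$ if $T\to\infty$ and $\epsilon_K\to0$.*

**Proof.** See Appendix. ■

**Remark 2** In the model of Proposition 1(ii), with exponential tails and bounded $\|R\|$, condition (6) only asks that $d$ and $T/d$ exceed a power of $L$. The dimension may be exponential in a power of $T$. The bound $m_N\sqrt{\ln N/T}$ fails to vanish once $m_N$ reaches $\sqrt T$, whereas (7) continues to hold for nearly $T$ rejections per row.

The next result needs neither (6) nor any bound on $\Gamma$.

**Theorem 2** *(Arbitrary cross-sectional dependence) Suppose that Assumptions 1-3 hold. With probability at least $1-\epsilon_K-C/T$,*
$$\|\tilde R-R-B\|\le C\Big(L^{5/4}\sqrt{\frac{\Lambda d}T}+\frac{L^2\Lambda}{\sqrt T}+\frac{L^3K^2d}T\Big).\tag{8}$$
*If $d\ge C\Lambda L^2$ for a sufficiently large $C$, then with the same probability $\|\tilde R-R\|\ge C^{-1}\sqrt{d/T}$.*

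**Proof.** See Appendix. ■

**Remark 3** Suppose that $K$ and $\|R\|$ are bounded by powers of $L$, and that $d\le T$. By Proposition 1(i), $\Lambda$ is then also bounded by a power of $L$. The two parts of Theorem 2 show that $\|\tilde R-R\|+T^{-1/2}$ is bounded above and below by $\|B\|+\sqrt{(1+d)/T}$, up to powers of $L$. This holds for every form of non-linear dependence.

The setting of BPS typically has bounded $d$, and so falls outside (6). To cover it, let $m_N=\max_i\sum_jI(\rho_{ij}\ne0)$, and let $\Omega$ be the zero-one matrix marking the non-zero off-diagonal elements of $R$. Let $\rho_{\min}$ be the smallest non-zero $|\rho_{ij}|$, and $\kappa_{\max}$ the largest $\kappa_{ij}$ over the pairs with $\rho_{ij}=0$.

**Theorem 3** *(Distribution of the error under separation) Suppose that Assumptions 1-3 hold, that $N,T\to\infty$, $\epsilon_K\to0$, and $m_N^3K^2L^3=o(\sqrt T)$. Suppose also that $c^2\ge(4+\gamma)\kappa_{\max}\ln N$ for a fixed $\gamma>0$, and that $\sqrt T\rho_{\min}\ge c+C\sqrt{\ln N}$ for a sufficiently large $C$. Then the Lévy distance between the distributions of $\sqrt T\|\tilde R-R\|$ and $\|\Omega\circ Z\|$ tends to zero.*

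**Proof.** See Appendix. ■

**Remark 4** Under these conditions all the tests are correct with probability tending to one. Theorem 3 is therefore close in spirit to the universality results for independent sums of Brailovskaya and van Handel (2024). In Theorems 1 and 2 the selection of elements remains random.

## 3 Examples

**Sparse matrices.** By symmetry $B_{ij}=0$ when $\rho_{ij}=0$, and in all cases $|B_{ij}|\le c(1-\pi_{ij})/\sqrt T$. Call a correlation weak if $0<\sqrt T|\rho_{ij}|<c+C\sqrt L$, with $C$ large, and let $m_w$ be the largest number of weak correlations in a row. Then
$$\|B\|\le\frac{c(m_w+1)}{\sqrt T},\qquad d\le m_N+2N\Phi(-c/\sqrt{\kappa_{\max}}).$$
In the setting of Remark 3, only weak correlations can contribute to the error in proportion to their number. Strong correlations and false rejections contribute through a square root. There is no conflict with the minimax rate, since $m_w$ can be of order $m_N$.

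**Multivariate $t$ observations.** Let $R=I_N$ and $\nu>4$. The $Z_{ij}$, $i<j$, are independent with variance $\kappa=(\nu-2)/(\nu-4)$. Take $f(N)=N^\delta$ with $0<\delta<\kappa$, and $N\sim T^\gamma$ with $0<\gamma(1-\delta/\kappa)<1-4/\nu$. Then $d=N^{1-\delta/\kappa+o(1)}$ satisfies (6). Theorem 1 and Proposition 1 give
$$\|\tilde R-R\|=(2+o_p(1))\sqrt{\frac{N\,E[\kappa G^2I(\sqrt\kappa|G|>c)]}{T}}.$$
For $\nu=8$ and $f(N)=N$ the error is $N^{1/6+o_p(1)}/\sqrt T$. Contrary to Remark 4 of BPS, the scaling needed for the spectral norm does depend on $\kappa_{\max}$.

**Correlated pairs.** Let the data be Gaussian and consist of $N/2$ independent pairs with correlation $1/2$. Take $f(N)=N^3$, $N\to\infty$ and $N=o(\sqrt T)$. Then $\|\Omega\circ Z\|$ is the largest absolute value of $N/2$ independent $N(0,9/16)$ variables. By Theorem 3,
$$\sqrt{T/\ln N}\,\|\tilde R-R\|\to_p\tfrac34\sqrt2 .$$
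Since $m_N=2$, the rate $m_N/\sqrt T$ stated in the working paper cannot hold.

## 4 Concluding Remarks

For IID observations satisfying Assumptions 1-3 and condition (6), the spectral norm error of the MT estimator is given to first order by (3). Non-Gaussianity enters this term only through fourth moments. Theorem 2 provides bounds without (6), and Theorem 3 covers very sparse and separated matrices.

The results hold in probability rather than in expectation, and the exponent $a$ has not been optimised. We do not obtain the leading constant when $d$ is only logarithmic and some tests are borderline, or when $d$ is comparable to $T$. Serial dependence, and the estimation of $\mathcal E$ from the data, are left open.

## Appendix: Mathematical proofs of theorems

The lemmas used here are stated and proved in Supplementary Appendix A. We may assume that $L$ exceeds any given constant, since otherwise the probability bounds are vacuous. Put
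$$\omega=(NT)^{-10},\qquad h=\frac{C_0K^2}{\sqrt T},\qquad\tau=C_1hL^{3/2},\qquad n_t=1-(1-\tau^2)\frac tT .$$
Since $\kappa_{ij}\le4\mu_4$ and $K^2\ge\sqrt L$, we can fix $C_0\ge4$ so that
$$E[\|Z\|_{\max}^2I(\|Z\|_{\max}>C_0K^2)]\le\omega.\tag{9}$$
The constant $C_1\ge1$ is fixed in Lemma 4. By Assumption 2,
$$T^{-1/2}\le h\le\tau/L,\qquad\tau\le C_0C_1L^{-3/2},\qquad\tau^2\le h\sqrt L,\qquad n_{t+1}\ge n_t/2.$$
Comparison with integrals gives, for $b\in\{1/2,1\}$,
$$\frac1T\sum_{s=t}^{T-1}n_s^{-1/2}\le C\sqrt{n_t},\qquad\frac1T\sum_{s<T}n_s^{-1}\le CL,\qquad\frac1T\sum_{s<t}n_s^{-1-b}\le Cn_t^{-b}.\tag{10}$$

Call $z_1,\dots,z_T$ *admissible* if they are independent, centred, symmetric matrices with zero diagonal, and for $i\neq j$ and all coefficients
$$\|z_t\|_{\max}\le h,\qquad|TEz_{ij,t}^2-\kappa_{ij}|\le(4\mu_4+1)\tau^2,\qquad TE\Big(\sum_ja_jz_{ij,t}\Big)^2\le\Lambda\sum_ja_j^2.$$
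For such a sequence let $X_t=X_0+\sum_{s\le t}z_s$, and let $E_t$ denote expectation given $z_1,\dots,z_t$. The *data sequence* is
$$z_t=T^{-1/2}\{\xi_tI(M_t\le K)-E[\xi_tI(M_t\le K)]\}.$$

Define
$$u(v,x)=E\eta(x+\sqrt vG),\quad\pi(v,x)=\Pr(|x+\sqrt vG|>c),\quad k(v,x)=\phi_v(x-c)+\phi_v(x+c).$$
These functions solve the heat equation $\partial_vw=\frac12\partial_x^2w$, and $\partial_xu=\pi+ck$. For any such function $w$, write $w_{ij,t}=w(\kappa_{ij}n_t,X_{ij,t})$. Matrices formed in this way have zero diagonal, and row sums exclude the diagonal. With $U_t=(u_{ij,t})$ we have $U_0=X_0+\sqrt TB$.

Two variance bounds are used repeatedly. Let $W$ and $\Theta$ be fixed symmetric matrices, $z$ an admissible increment, and $r$ a symmetric random matrix with $(Er_{ij}^2)^{1/2}\le\Theta_{ij}$. Then
$$\|E(W\circ z)^2\|\le\frac\Lambda T\|W\circ W\|_\infty,\qquad\|Er^2\|\le\|\Theta\|_\infty^2.\tag{11}$$
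For the first, which follows the idea of Chen et al. (2012, Lemma 4.1), note that
$$a'E(W\circ z)^2a=\sum_iE\Big(\sum_jW_{ij}a_jz_{ij}\Big)^2\le\frac\Lambda T\sum_ja_j^2\sum_iW_{ij}^2.$$
For the second, Minkowski's inequality gives $a'Er^2a\le\sum_i(\sum_j\Theta_{ij}|a_j|)^2$.

We also use three known results.

**(F)** (Tropp (2011).) Consider a martingale of symmetric matrices of dimension at most $N$, started at zero. Suppose its increments have norm at most $b$ and its predictable quadratic variation has norm at most $s^2$. Then with probability at least $1-\omega$ its norm never exceeds $C(s\sqrt L+bL)$.

**(G)** (Tropp (2012).) A centred Gaussian symmetric $N\times N$ matrix $Y$ satisfies $\|Y\|\le C\sqrt L\,\sigma(Y)$ with probability at least $1-\omega$, where $\sigma(Y)^2=\|EY^2\|$.

**(H)** (Bandeira et al. (2024), with the formula of Lehner (1999); see also Bandeira et al. (2023).) For such a $Y$, let $v(Y)^2$ be the largest eigenvalue of the covariance matrix of its elements. Let $A$ be fixed and symmetric. With probability at least $1-e^{-x^2}$, the norm $\|A+Y\|$ differs from
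$$\max_\pm\inf_{V\succ0}\lambda_{\max}\big(\pm A+V^{-1}+E[YVY]\big)$$
by at most $C\sqrt{v(Y)\sigma(Y)}\,\{(\ln N)^{3/4}+x\}$.

**Proof of Theorem 1.** Throughout this proof $\Lambda$ is replaced by the larger number $\Gamma$. Write $x\lesssim y$ if $x\le C(\Gamma L)^{a'}y$ for an absolute constant $a'$ that does not depend on $a$. By (6),
$$d^{-1/2}+h\sqrt d\le C(\Gamma L)^{-a/2}.\tag{12}$$
We take $a$ large relative to the finitely many exponents $a'$ that occur.

By Lemma 2(b), $E(R^*_{ij}-\rho_{ij})^2\ge\pi_{ij}/(CT)$. Summing along a row gives $\|B\|^2+\|\mathcal S(I_N)\|\ge d/(CT)$. So (5) yields $\mathcal E\ge C^{-1}\sqrt{d/T}$. It remains to prove (7).

*Step 1: removing the discontinuity.* Let $t_0$ be the first index with $n_{t_0}\le\Gamma^{-2}L^{-9}$. By (12), $1\le t_0<T$, and $n_{t_0}\ge\Gamma^{-2}L^{-9}/2$. Let $F_{ij}(x)=u(\kappa_{ij}n_{t_0},x)$. Write $F(X)$ and $F^{(l)}(X)$ for the matrices of element-wise values and $l$th derivatives. By Lemma 5 and (12), with probability at least $1-\epsilon_K-C/T$ the data sequence satisfies
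$$\big\|\sqrt T(\tilde R-R)-\{F(X_{t_0})-X_0\}\big\|\le C\sqrt d/L.\tag{13}$$
By Lemma 2(a), $\sup_x|F_{ij}^{(l)}(x)|\lesssim1$ for $l=1,2,3$. By Lemmas 2(a) and 4, every admissible sequence satisfies, with probability at least $1-2NT\omega$,
$$\max_i\sum_j\sup_{|y|\le h}|F_{ij}^{(l)}(X_{ij,t}+y)|\lesssim d,\qquad l=1,2,3,\quad t\in\{t_0-1,t_0\}.\tag{14}$$
The row sums of the squares then obey the same bound.

Let $\Psi$ be the function of Lemma 6, with $\beta=L^2/\sqrt d$ and an arbitrary level $x$.

*Step 2: passing to Gaussian increments.* Let $Z_1,\dots,Z_T$ be copies of $Z$, independent of each other and of the data, and put
$$z_t^*=\sqrt{(1-\tau^2)/T}\,Z_tI(\|Z_t\|_{\max}\le C_0K^2).$$
By (9) and Lemma 1, any sequence made of distinct members of $\{z_t\}$ and $\{z_t^*\}$ is admissible.

Fix $s\le t_0$ and let
$$X=X_0+\sum_{t<s}z_t+\sum_{s<t\le t_0}z_t^*.$$
This is the state at time $t_0-1$ of an admissible sequence, and it is independent of $z_s$ and $z_s^*$. Condition on a value of $X$ satisfying (14). For $z\in\{z_s,z_s^*\}$ put
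$$A=F(X)-X_0,\qquad H=F(X+z)-F(X),\qquad W=F^{(1)}(X).$$
We have $E|z_{ij}|^3\le Ch/T$ and $Ez_{ij}^4\le Ch^2/T$. With the norm $|\cdot|_A$ of Lemma 6, Taylor's theorem, (11) and (14) give
$$\|H\|\lesssim dh,\qquad E|W\circ z|_A^2\lesssim\frac dT,\qquad E|H-W\circ z|_A^2\lesssim\frac{d^2h^2}T,$$
$$\big\|EH-\tfrac12F^{(2)}(X)\circ E(z\circ z)\big\|\lesssim\frac{dh}T.$$
By (12), $\beta\|H\|\le1$ and $E|H|_A^2\lesssim d/T$. Define the quadratic form
$$\mathcal Q(z)=D\Psi(A)[F^{(2)}(X)\circ z\circ z]+D^2\Psi(A)[W\circ z,W\circ z].$$
Lemma 6 and the Cauchy–Schwarz inequality yield
$$\big|E\Psi(A+H)-\Psi(A)-\tfrac12E\mathcal Q(z)\big|\lesssim\frac{\beta dh+\beta^2d^{3/2}h+\beta^3d^2h}T\lesssim\frac{h\sqrt d}T.$$

We next compare the two values of $E\mathcal Q(z)$. For every symmetric $z$ we have $|\mathcal Q(z)|\lesssim d\|z\|_{\max}^2$. With $\xi^>=\xi_sI(M_s>K)$,
$$TE\mathcal Q(z_s)=E\mathcal Q(Z)-E\mathcal Q(\xi^>)-\mathcal Q(E\xi^>),\qquad E\|\xi^>\|_{\max}^2\le h^2.\tag{15}$$
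By (9) and $E\|Z\|_{\max}^2\le CL$, also $|TE\mathcal Q(z_s^*)-E\mathcal Q(Z)|\lesssim d\tau^2$. Hence $|E\mathcal Q(z_s)-E\mathcal Q(z_s^*)|\lesssim dh^2/T$.

Sum over $s$, using $0\le\Psi\le1$ when (14) fails. Then remove the truncation of the $Z_t$, which changes the expectation by at most $T\omega$. We obtain
$$\big|E\Psi(F(X_{t_0})-X_0)-E\Psi(F(X_0+Z^0)-X_0)\big|\lesssim h\sqrt d,\tag{16}$$
where $Z^0$ is distributed as $\sqrt{1-n_{t_0}}\,Z$.

*Step 3: passing to a Gaussian matrix.* Now write $X=X_0+Z^0$. By the definition of $F$, we have $EF(X)=X_0+\sqrt TB$. Apply (14) to $\{z_t^*\}$, and use the uniform bound on the derivatives on the exceptional event. This gives
$$E\|F^{(l)}(X)\circ F^{(l)}(X)\|_\infty\lesssim d,\qquad l=1,2.\tag{17}$$
Let $Y^0$ be an independent centred Gaussian matrix with the covariances of $F(X)$, and put
$$A_s=\sqrt TB+\sqrt s\,\{F(X)-EF(X)\}+\sqrt{1-s}\,Y^0,\qquad0\le s\le1.$$
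Index the pairs $i<j$ by $e$. Let $J_e$ be the matrix with ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. Put $\gamma_{ee'}=EZ_e^0Z_{e'}^0$ and $\Sigma_e=E(Z_e^0Z^0)$.

For a centred Gaussian vector $\zeta$, an independent copy $\tilde\zeta$, and smooth functions with bounded gradients, the Gaussian covariance identity reads
$$\mathrm{Cov}\{f_1(\zeta),f_2(\zeta)\}=\int_0^1E\big[\nabla f_1(\zeta)'\,\mathrm{Var}(\zeta)\,\nabla f_2(r\zeta+\sqrt{1-r^2}\,\tilde\zeta)\big]dr.$$
Let $X^r=X_0+rZ^0+\sqrt{1-r^2}\,\tilde Z^0$. Differentiate $E\Psi(A_s)$. Apply the identity to the terms containing $F(X)-EF(X)$ and to the covariances of $Y^0$, and integrate by parts in $Y^0$. The result is
$$\frac d{ds}E\Psi(A_s)=\frac12\int_0^1\sum_{e,e'}\gamma_{ee'}\,\mathrm{Cov}\big\{D^2\Psi(A_s)[J_e,J_{e'}],\,F_e^{(1)}(X_e)F_{e'}^{(1)}(X_{e'}^r)\big\}\,dr.$$
Apply the identity once more, to $(Z^0,\tilde Z^0)$ given $Y^0$. The first argument of the covariance does not depend on $\tilde Z^0$. In the second argument the derivative falls on one of the two factors. So $dE\Psi(A_s)/ds$ is a sum of two averages, with weights at most one, of expectations of expressions of the form
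$$\mathcal T=\sum_eD^3\Psi(A_s)[\alpha_eJ_e,\ W_1\circ\Sigma_e,\ W_2\circ\Sigma_e].$$
Here $\alpha$ has the distribution of $F^{(2)}(X)$, and each of $W_1$ and $W_2$ has the distribution of $F^{(1)}(X)$.

We bound $\mathcal T$ for each realisation. By duality, (4) implies $\sum_e(EZ_e^0\chi)^2\le\Gamma E\chi^2$ for every scalar random variable $\chi$. In particular $\|\Sigma_e\|_F^2\le C\Gamma$, so each of the three arguments of $D^3\Psi$ has norm $\lesssim1$. For a fixed matrix $W$ and a unit vector $b$, apply the same inequality to each coordinate of $(W\circ Z^0)b$. Together with the calculation behind (11), this gives
$$\sum_e\|(W\circ\Sigma_e)b\|^2\le\Gamma E\|(W\circ Z^0)b\|^2\le\Gamma^2\|W\circ W\|_\infty.$$
Also $\|\sum_e\alpha_e^2J_e^2\|=\|\alpha\circ\alpha\|_\infty$. Hence (A.5) implies
$$|\mathcal T|\lesssim\beta^3\big(\|\alpha\circ\alpha\|_\infty+\|W_1\circ W_1\|_\infty+\|W_2\circ W_2\|_\infty\big).$$
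By (17),
$$\big|E\Psi(F(X)-X_0)-E\Psi(\sqrt TB+Y^0)\big|\lesssim\beta^3d\lesssim d^{-1/2}.\tag{18}$$

*Step 4: the norm of the Gaussian matrix.* Let $Z(s)$, $0\le s\le1$, be a matrix Brownian motion with $Z(1)$ distributed as $Z$. For $0<n\le1$ put
$$\Delta_n=\eta(X_0+Z(1))-E[\eta(X_0+Z(1))\mid Z(1-n)].$$
By Itô's formula,
$$\Delta_{ij,n}=\int_{1-n}^1\partial_xu\big(\kappa_{ij}(1-s),X_{ij,0}+Z_{ij}(s)\big)\,dZ_{ij}(s).$$
We have $(\partial_xu)^2\le2\pi+Cc^2(1-s)^{-1/2}k$. Along this path $\pi$ and $k$ have the constant expectations $\pi_{ij}$ and $k_{ij,0}$, and $k_{ij,0}\le Cc\pi_{ij}$ by Lemma 2(b). The Itô isometry and (4) therefore give
$$E\Big(\sum_{i,j}a_{ij}\Delta_{ij,n}\Big)^2\le C\Gamma c^3\sqrt n\sum_{i\ne j}a_{ij}^2\pi_{ij},\qquad\|E\Delta_n^2\|\le C\Gamma c^3\sqrt n\,d.\tag{19}$$
The second bound follows by applying the first to one row at a time.

Let $Y^1$ be centred Gaussian, independent of $Y^0$, with the covariances of $\Delta_{n_{t_0}}$. Martingale increments are orthogonal, so $Y=Y^0+Y^1$ has the covariances of $\Delta_1$, which are those of $\sqrt TR^*$. By (G), (19) and the choice of $t_0$, we have $\|Y^1\|\le C\sqrt d/L$ with probability at least $1-\omega$.

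By (19) with $n=1$, $\sigma(Y)\lesssim\sqrt d$ and $v(Y)\lesssim1$. So (H) shows that $\big|\|\sqrt TB+Y\|-\sqrt T\mathcal E\big|\lesssim d^{1/4}$ with probability at least $1-e^{-L}$. By (12), with probability at least $1-C/T$,
$$\big|\,\|\sqrt TB+Y^0\|-\sqrt T\mathcal E\,\big|\le C\sqrt d/L.\tag{20}$$

Finally, (12) makes the errors in (16) and (18) at most $C/L$, uniformly in the level $x$. Use (A.3) at $x=\sqrt T\mathcal E\pm C\sqrt d/L$, noting that $L/\beta=\sqrt d/L$. It follows that (20) holds for $\|F(X_{t_0})-X_0\|$, with a larger constant and with probability at least $1-C/L$. Together with (13) this proves (7). ■

**Proof of Theorem 2.** Inequality (8) is Lemma 5 with $t_0=0$.

For the lower bound, take a row $i$ that attains the maximum in (2). Apply Lemma 4 to $g_j(v,x)=\Pr(x+\sqrt vG\in\mathcal B_{ij})$, with $\mathcal B_{ij}$ as in Lemma 2(b). That lemma gives $Q_0\ge d/C$. Hence $Q_T\ge d/C-C\Lambda L^2$ with probability at least $1-T\omega$.

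Work also on the event of Lemma 1, and suppose that $|\tilde R_{ij}-\rho_{ij}|\le T^{-1/2}$. Then either $|\sqrt T\hat\rho_{ij}|\le c$ or $|\sqrt T\hat\rho_{ij}-X_{ij,0}|\le1$. In both cases the distance from $X_{ij,T}$ to $\mathcal B_{ij}$ is at least
$$L^{-1/2}-\sqrt{\kappa_0}\,\tau\ge5\tau\sqrt{\kappa_{ij}L},$$
so the $j$th term of $Q_T$ is at most $\omega$. Row $i$ of $\tilde R-R$ thus has at least $Q_T-1$ elements that exceed $T^{-1/2}$ in absolute value. The claim follows because the spectral norm dominates the Euclidean norm of each row. ■

**Proof of Theorem 3.** For the data sequence, Bernstein's inequality gives
$$\Pr(|X_{ij,T}-X_{ij,0}|>x)\le2\exp\{-x^2/(2\kappa_{ij}+hx)\}.$$
Since $\tau\to0$ and $h\sqrt L\to0$, Lemma 1 and a union bound show that all the tests are correct with probability tending to one. With probability tending to one, therefore,
$$\Big\|\sqrt T(\tilde R-R)-\sum_t\Omega\circ z_t\Big\|\le Cm_N\tau\to0.$$

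Fix $\varepsilon>0$ and take $\beta=L/\varepsilon$ in Lemma 6. Replace the $z_t$, one at a time, by $T^{-1/2}Z_tI(\|Z_t\|_{\max}\le C_0K^2)$. For either increment, $H=\Omega\circ z$ is centred, $\beta\|H\|\le\beta m_Nh\le1$, and $E|H|_A^2\le Cm_N^2/T$ by (11). The third order remainders therefore total at most $C\beta^3m_N^3h$.

The form $\mathcal Q(z)=D^2\Psi[\Omega\circ z,\Omega\circ z]$ is bounded by $C\beta^2m_N^2\|z\|_{\max}^2$. By (9) and (15), the second order terms differ in total by at most $C\beta^2m_N^2h^2$. Both totals tend to zero, uniformly in the level $x$, and the Gaussian truncation can be removed at a cost of $T\omega$. By (A.3), the upper limit of the Lévy distance is at most $\varepsilon$. ■

## Supplementary Appendix A: Technical lemmas

### A.1 Statement of technical lemmas

Assumptions 1-3 and the notation of the Appendix are in force. A function $g$ is of *type I* if $g(v,x)=\Pr(x+\sqrt vG\in\mathcal B)$ for a Borel set $\mathcal B$, and of *type II* if $g=k$.

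**Lemma 1** *The data sequence is admissible. With probability at least $1-\epsilon_K-\omega$, $|\sqrt T\hat\rho_{ij}-X_{ij,T}|\le\sqrt{\kappa_0}\,\tau$ for all $i\ne j$.*

**Lemma 2** *(a) Let $v=\kappa_{ij}n_t$, $v'\in[v/2,v]$ and $|y|\le h$. For $g$ of either type,*
$$|\partial_x^lg(v',x+y)|\le C(L/n_t)^{l/2}\{g(v,x)+\omega\},\qquad0\le l\le4,$$
$$|\partial_x^lu(v',x+y)|\le Cc(L/n_t)^{(l-1)/2}\{k(v,x)+\omega\},\qquad2\le l\le4.$$

*(b) Let $\mathcal B_{ij}=\{x:|x|>c+L^{-1/2},\ |x-X_{ij,0}|>1+L^{-1/2}\}$. Then*
$$k_{ij,0}\le Cc\pi_{ij},\qquad\Pr(X_{ij,0}+Z_{ij}\in\mathcal B_{ij})\ge\pi_{ij}/C.$$

*(c) If $|x'-x|\le\sqrt v\le c$, then $|\eta(x')-u(v,x)|\le C\sqrt v\,\partial_xu(v,x)$.*

**Lemma 3** *Consider an admissible sequence. If $w$ is of type I or II, let $\theta=(L/n_t)(w_{ij,t}+\omega)$. If $w=u$, let $\theta=c\sqrt{L/n_t}\,(k_{ij,t}+\omega)$. Then*
$$w_{ij,t+1}-w_{ij,t}=(\partial_xw)_{ij,t}\,z_{ij,t+1}+r_{ij,t+1},$$
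*where*
$$|r_{ij,t+1}|\le C\theta h^2,\qquad(E_tr_{ij,t+1}^2)^{1/2}\le\frac{C\theta h}{\sqrt T},\qquad|E_tr_{ij,t+1}|\le\frac{C\theta h}T\sqrt{\frac L{n_t}}.$$

The constants in Lemmas 2 and 3 do not depend on $C_1$.

**Lemma 4** *Consider an admissible sequence and a row $i$. Let $Q_t=\sum_{j\ne i}g_j(\kappa_{ij}n_t,X_{ij,t})$, where the $g_j$ are all of the same type. Put $a_t=\Lambda L^2$ for type I and $a_t=\Lambda L/\sqrt{n_t}$ for type II. If $C_1$ is large enough, then with probability at least $1-T\omega$,*
$$|Q_t-Q_0|\le Q_0/2+Ca_t\quad\text{for all }t\le T.$$
*In particular, with probability at least $1-2NT\omega$, for all $i$ and $t$,*
$$\sum_j(\pi_{ij,t}+\omega)\le C(d+\Lambda L^2),\qquad\sum_j(k_{ij,t}+\omega)\le C\Big(cd+\frac{\Lambda L}{\sqrt{n_t}}\Big).\tag{A.1}$$

**Lemma 5** *Fix $0\le t_0<T$. For the data sequence, with probability at least $1-\epsilon_K-C/T$,*
$$\|\sqrt T(\tilde R-I_N)-U_{t_0}\|\le C\big(L^{5/4}\sqrt{\Lambda d}\;n_{t_0}^{1/4}+\Lambda L^2+L^3hd\big).\tag{A.2}$$

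**Lemma 6** *Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. For $\beta>0$, a level $x$ and a symmetric matrix $A$, let*
$$\Xi(A)=\mathrm{tr}(e^{\beta A}+e^{-\beta A}),\qquad\Psi(A)=\psi\big(\ln\Xi(A)-\beta x-\ln(2N)\big).$$
*For symmetric $H$, let $|H|_A^2=\mathrm{tr}[(e^{\beta A}+e^{-\beta A})H^2]/\Xi(A)$. Then*
$$I(\|A\|\le x)\le\Psi(A)\le I(\|A\|\le x+L/\beta),\tag{A.3}$$
$$|D\Psi(A)[H]|\le C\beta|H|_A,\qquad|D^2\Psi(A)[H_1,H_2]|\le C\beta^2|H_1|_A|H_2|_A,\tag{A.4}$$
$$|D^3\Psi(A)[H_1,H_2,H_3]|\le C\beta^3\max_l\|H_l\|\sum_l|H_l|_A^2.\tag{A.5}$$
*If $\beta\|H\|\le1$, then $\Psi(A+H)$ differs from its second order Taylor polynomial at $A$ by at most $C\beta^3\|H\||H|_A^2$.*

### A.2 Proofs of lemmas

**Proof of Lemma 1.** We have $\|\xi_t\|_{\max}\le2M_t^2$. Hence $\|z_t\|_{\max}\le h$, and
$$E[\|\xi_t\|_{\max}^2I(M_t>K)]\le4K^4/T\le h^2/4.$$
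Truncation thus lowers the variance of $\xi_{ij,t}$ by at most $h^2/2$. Together with (4), this proves admissibility.

All the $M_t$ are at most $K$ with probability at least $1-\epsilon_K$. Truncation changes the means of $y_{it}$, $y_{it}y_{jt}$ and $\xi_{ij,t}$ by at most $2K^2/T$. Apply Bernstein's inequality to the truncated variables. Outside a further event of probability $\omega$, all the sample means of $y_{it}$ and $y_{it}y_{jt}$, including $i=j$, are within $C\sqrt{L/T}$ of their expectations.

The coefficient $\hat\rho_{ij}$ is a function of five of these means, with bounded second derivatives near the population values. Therefore
$$\hat\rho_{ij}=\rho_{ij}+T^{-1}\sum_t\xi_{ij,t}+O(L/T),$$
uniformly in $i$ and $j$. It follows that $|\sqrt T\hat\rho_{ij}-X_{ij,T}|\le C(L+K^2)/\sqrt T\le C\tau/L$. ■

**Proof of Lemma 2.** (a) Note that $h\sqrt L\le\sqrt v$ for large $L$. If $|s|\le14\sqrt{Lv}$, then
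$$\phi_{v'}(s+y)\le\sqrt2\,e^{|s|h/v}\phi_v(s)\le C\phi_v(s),$$
and the Hermite polynomial in the $l$th derivative contributes a factor of at most $C(L/v)^{l/2}$. If $|s|>14\sqrt{Lv}$, then
$$|\phi_{v'}^{(l)}(s+y)|\le Cv^{-(l+1)/2}e^{-s^2/(8v)}\le Cv^{-l/2}e^{-12L}\phi_{8v}(s).$$
For type I, integrate these bounds over $x-\mathcal B$. For type II, take $s=x\pm c$ and use $\phi_{8v}\le C\sqrt T$. The bound for $u$ follows in the same way from
$$\partial_x^2u=\phi_v(x-c)-\phi_v(x+c)+c\,\partial_xk.$$

(b) Let $x_0=(c-|X_{ij,0}|)/\sqrt{\kappa_{ij}}\le Cc$. Then $\Phi(-x_0)\le\pi_{ij}\le2\Phi(-x_0)$ and $k_{ij,0}\le C\phi(x_0)$. The first claim follows from the Mills ratio bound
$$\phi(x)\le C\{1+\max(x,0)\}\Phi(-x).$$
For the second, put $x_1=\max(x_0,\kappa_{ij}^{-1/2})\le C\sqrt L$. The probability in question is at least $\Phi(-x_1-CL^{-1/2})$, which by the same bound is at least $\Phi(-x_1)/C$. Finally, $\Phi(-x_1)\ge\Phi(-\kappa_0^{-1/2})\Phi(-x_0)$.

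(c) By symmetry it suffices to treat the part $xI(x>c)$ of $\eta$. With $s=(x-c)/\sqrt v$, its smoothed version is $x\Phi(s)+\sqrt v\phi(s)$. The difference to be bounded is
$$(x'-x)I(x'>c)+x\{I(x'>c)-\Phi(s)\}-\sqrt v\phi(s).$$
If $x'>c$ then $s>-1$, so the first term is at most $C\sqrt v\,\Phi(s)$ in absolute value. Considering $|s|\le1$ and $|s|>1$ separately gives $|I(x'>c)-\Phi(s)|\le C\phi(s)/(1+|s|)$. Also $|x|\le c(1+|s|)$. The total is at most $C\sqrt v\{\Phi(s)+c\phi_v(x-c)\}$. ■

**Proof of Lemma 3.** In one step the first argument of $w$ falls by $\bar\kappa=\kappa_{ij}(1-\tau^2)/T$, and the second changes by $z=z_{ij,t+1}$. By Lemma 2(a), over this range
$$|\partial_x^lw|\le C\theta(L/n_t)^{(l-2)/2},\qquad l=2,3,4.$$
Taylor's theorem and the heat equation give $|r|\le C\theta(z^2+1/T)$, which implies the first two bounds. Expanding one order further,
$$\big|r-\tfrac12(\partial_x^2w)_{ij,t}(z^2-\bar\kappa)\big|\le C\theta\Big\{\sqrt{\frac L{n_t}}\Big(|z|^3+\frac{|z|}T\Big)+\frac L{n_tT^2}\Big\}.$$
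The third bound follows from $|Ez^2-\bar\kappa|\le C\tau^2/T\le Ch\sqrt L/T$, $E|z|^3\le Ch/T$ and $\sqrt{L/n_t}\le1/h\le hT$. ■

**Proof of Lemma 4.** Fix a horizon $t\ge1$ and let $\bar Q=2Q_0+C_2a_t$, where $C_2\ge1$ is chosen below. Note that $N\omega\le\bar Q$. Stop the process at the first time $s\le t$, if any, at which $Q_s>\bar Q$. Decompose its increments by Lemma 3.

For type I, the Cauchy–Schwarz inequality gives $(\partial_xg)^2\le g/v$. For type II, direct calculation gives $(\partial_xg)^2\le Cv^{-3/2}g$. By admissibility and (10), the linear terms have predictable quadratic variation at most $C\bar Qa_t/L$ in both cases.

Before stopping, the sum over $j$ of the quantities $\theta$ in Lemma 3 is at most $2L\bar Q/n_s$. Minkowski's inequality, Lemma 2(a) and (10) then give three bounds.

- The centred remainders have predictable quadratic variation at most $C\bar Q^2L^2h^2/\tau^2=C\bar Q^2/(C_1^2L)$.
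- The conditional means of the remainders total at most $C\bar QL^{3/2}h/\tau=C\bar Q/C_1$ in absolute value.
- Every martingale increment is at most $C\bar Qh\sqrt L/\tau=C\bar Q/(C_1L)$ in absolute value.

By (F), with probability at least $1-\omega$ the stopped process stays within $C\sqrt{\bar Qa_t}+C\bar Q/C_1$ of $Q_0$. Here $C$ depends on neither $C_1$ nor $C_2$. Choose these two constants so large that the bound is at most $\bar Q/4$. Since $Q_0+\bar Q/4<\bar Q$, the process is then never stopped, and $|Q_t-Q_0|\le\bar Q/4$.

A union bound over $t$ gives the first claim. For (A.1), take $g_j=\pi$ and $g_j=k$ in every row, and use Lemma 2(b). ■

**Proof of Lemma 5.** Let $W_t$ and $\Theta_t$ be the matrices with elements $\pi_{ij,t}+ck_{ij,t}$ and $c\sqrt{L/n_t}\,(k_{ij,t}+\omega)$. By Lemma 3,
$$U_{t+1}-U_t=W_t\circ z_{t+1}+r_{t+1}.$$
Multiply this increment by the indicator that (A.1) holds for all rows at time $t$. The indicator is known at time $t$, and all the indicators equal one with probability at least $1-2NT\omega$.

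Put $b_t=L^{3/2}d\,n_t^{-1/2}+\Lambda L^2n_t^{-1}$. Since $\pi\le1$, $k_{ij,t}\le Cn_t^{-1/2}$ and $c\le C\sqrt L$, (A.1) implies
$$\|W_t\circ W_t\|_\infty\le Cb_t,\qquad\|\Theta_t\|_\infty\le Cb_t,\qquad\|W_t\|_\infty\le C\sqrt{n_t}\,b_t.$$
All sums below are over $t_0\le t<T$. By (10), (11) and Lemma 3, the predictable quadratic variations of the linear terms and of the centred remainders have norms at most, respectively,
$$\frac{C\Lambda}T\sum_tb_t\le C\big(\Lambda L^{3/2}d\sqrt{n_{t_0}}+\Lambda^2L^3\big),\qquad\frac{Ch^2}T\sum_tb_t^2\le C\big(L^4h^2d^2+\Lambda^2L\big).$$
The increments of both martingales have norm at most
$$Ch\sqrt{n_t}\,b_t\le C\big(L^{3/2}hd+\Lambda L^{1/2}\big).$$
The conditional means satisfy
$$\sum_t\|E_tr_{t+1}\|\le\frac{Ch\sqrt L}T\sum_t\frac{b_t}{\sqrt{n_t}}\le C\big(L^3hd+\Lambda L\big).$$
Two applications of (F) now bound $\|U_T-U_{t_0}\|$ by the right side of (A.2).

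On the event of Lemma 1, Lemma 2(c) applies with $v=\kappa_{ij}\tau^2$, $x=X_{ij,T}$ and $x'=\sqrt T\hat\rho_{ij}$. Hence
$$\|\sqrt T(\tilde R-I_N)-U_T\|\le C\tau\|W_T\|_\infty\le C\tau^2b_T\le C\big(L^3hd+\Lambda L^2\big).$$
Adding the two bounds proves (A.2). ■

**Proof of Lemma 6.** Since $e^{\beta\|A\|}\le\Xi(A)\le2Ne^{\beta\|A\|}$ and $1+\ln(2N)\le L$, (A.3) holds. For the remaining claims we may rescale so that $\beta=1$.

Let $l\ge2$, and let $s_1,\dots,s_l\ge0$ sum to one. We claim that
$$|\mathrm{tr}(e^{s_1A}H\cdots e^{s_lA}H)|\le\|H\|^{l-2}\,\mathrm{tr}(e^AH^2).\tag{A.6}$$
Allow the $s_j$ to be complex. By the three lines theorem, the supremum of the left side over their imaginary parts is a log-convex function of their real parts. By cyclicity it suffices to take real parts $(1,0,\dots,0)$. The trace then has the form $\mathrm{tr}(Oe^{A/2}H\,V\,He^{A/2})$, with $O$ unitary and $\|V\|\le\|H\|^{l-2}$. The Cauchy–Schwarz inequality gives (A.6).

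By Duhamel's formula, the $l$th derivative of $\mathrm{tr}\,e^A$ in the direction $H$ is an average of the traces in (A.6). Applying this to $A$ and $-A$,
$$|D^l\Xi(A)[H,\dots,H]|\le\Xi(A)\|H\|^{l-2}|H|_A^2,\qquad l\ge2.$$
Also $|D\Xi(A)[H]|\le\Xi(A)|H|_A$ and $|H|_A\le\|H\|$. For $\|H\|\le1$ the ratio $\Xi(A+H)/\Xi(A)$ lies in $[e^{-1},e]$, and its power series gives
$$\Xi(A+H)/\Xi(A)=1+q_1+q_2+O(\|H\||H|_A^2).$$
Here $q_1$ is linear and $q_2$ is quadratic in $H$, with $|q_1|\le|H|_A$ and $|q_2|\le|H|_A^2$.

The function $w\mapsto\psi(\ln w+\text{constant})$ has uniformly bounded derivatives of orders one to three on $[e^{-1},e]$. Composing with it gives the stated Taylor remainder and the first bound in (A.4). It also gives $|D^2\Psi[H,H]|\le C|H|_A^2$ and, on scaling $H$ to zero, $|D^3\Psi[H,H,H]|\le C\|H\||H|_A^2$. Since $|\cdot|_A$ is a Euclidean norm on the symmetric matrices, polarisation yields the second bound in (A.4) and (A.5). ■
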